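\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\big\|\,#1\,\big\|}
\def\reals{\mathbb R}
\def\naturals{\mathbb N}
\def\integers{\mathbb Z}
\def\torus{\mathbb T}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}

\begin{document}

\title[Optimal Frequency Sets in Stable Phase Retrieval]{Optimal Frequency Sets in Two Examples of Stable Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greatest possible density is determined for increasing sequences of positive integers $n_\nu$ such that the span of the functions $\sin(2\pi\nu y)e^{2\pi i n_\nu x}$ has stable phase retrieval in $L^p$. For $4<p<\infty$ the number of terms up to $N$ can have order $N^{2/(p-2)}$, and no more. For $1\le p\le4$ it can have order $N^\gamma$ for each $\gamma\in(0,1)$, but cannot be $N^{1-o(1)}$. It is also shown that if all functions with spectrum in a set $\Lambda\subset\integers$ are determined up to phase, among such functions, by $|f|$ and $|\widehat f|$, then they are determined Lipschitz-stably in $L^2$, with an absolute constant.
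\end{abstract}

\maketitle

Let $\mu$ be a probability measure and let $1\le p<\infty$. A set $V$ of complex-valued functions is said to satisfy $L^p$-stable phase retrieval, or $L^p$-SPR, if $V\subset L^p(\mu)$ and for some $C<\infty$,
\begin{equation}\label{SPR}
\min_{|z|=1}\norm{f-zg}_p\le C\Norm{|f|-|g|}_p\ \ \forall\,f,g\in V.
\end{equation}

Stability of this kind always fails for the coefficients of a frame in an infinite-dimensional Hilbert space \cite{CCD}, \cite{AG}. Calderbank, Daubechies, Freeman, and Freeman \cite{CDFF} discovered that it can nonetheless hold on infinite-dimensional subspaces of real $L^2$. Christ, Pineau, and Taylor \cite{CPT} obtained further examples, both real and complex, from orthogonality relations among products of basis functions. A general theory was developed by Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT}, and the case of independent centered real random variables has been settled in $L^2$ by Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT}. The last two examples in \cite{CPT} come from Rudin's theory of thin sets of integers \cite{rudin}. This note determines how far each of those two can be extended.

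Write $e(t)=e^{2\pi it}$ and $\torus=\reals/\integers$. Given a strictly increasing sequence $(n_\nu:\nu\ge1)$ of positive integers, set
\begin{equation}\label{system}
r_\nu(x,y)=2^{1/2}\sin(2\pi\nu y)\,e(n_\nu x),\qquad \alpha(N)=\#\{\nu:n_\nu\le N\}.
\end{equation}
From now on $V$ denotes the closed span of $\{r_\nu\}$ in $L^2(\torus^2)$. If $x$ is regarded as time, $V$ consists of the solutions of a linear evolution equation on an interval, with Dirichlet boundary conditions and with energy levels $n_\nu$. Example~5 of \cite{CPT} provides $L^4$-SPR with $\limsup N^{-1/2}\alpha(N)>0$, and $L^2$-SPR with $\limsup N^{-1/3}\alpha(N)>0$. Both exponents can be replaced by any number less than $1$, and the critical exponent can be found for every finite $p$.

\begin{theorem}\label{thm:density}
Let $V$ and $\alpha$ be associated to $(n_\nu)$ as above.
\begin{enumerate}
\item[(a)] Let $4<p<\infty$. There exists a sequence with $\alpha(N)\asymp N^{2/(p-2)}$ as $N\to\infty$, for which $V\subset L^p$ and
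\begin{equation}\label{strong}
\min_{|z|=1}\norm{f-zg}_p\le C\Norm{|f|-|g|}_1\ \ \forall\,f,g\in V.
\end{equation}
In particular, $V$ satisfies $L^q$-SPR for all $q\in[1,p]$.
\item[(b)] If $4<p<\infty$ and $V$ satisfies $L^p$-SPR, then $\alpha(N)=O(N^{2/(p-2)})$.
\item[(c)] Let $1\le p\le4$. For each $\gamma\in(0,1)$ there exists a sequence with $\alpha(N)\asymp N^\gamma$ for which $V$ satisfies $L^p$-SPR. Conversely, $L^p$-SPR implies that $\alpha(N)=O(N^\gamma)$ for some $\gamma<1$, which depends on the sequence.
\end{enumerate}
\end{theorem}

Recall that a set of frequencies is a $\Lambda(p)$ set if the $L^p$ and $L^q$ norms are equivalent, for some and hence all $q\in(0,p)$, on trigonometric polynomials with those frequencies. For $p>2$, a $\Lambda(p)$ set in $\integers$ has $O(N^{2/p})$ elements in $[1,N]$ \cite{rudin}. The sequences of \cite{CPT} attain this bound for $p=4$ and $p=6$. Those of part (a) exceed it. It is only the graph $\{(n_\nu,\nu)\}\subset\integers^2$ that will be a $\Lambda(p)$ set, and the difficulty is to construct one that is both monotone and of maximal size. We do so by choosing lattice points at random near a rough curve.

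The second example concerns the Pauli problem of recovering $f$ from $|f|$ and $|\widehat f|$. Let $L^2_\Lambda$ be the space of $f\in L^2(\torus)$ with $\widehat f$ supported in $\Lambda\subset\integers$. For nonnegative $c\in\ell^2(\Lambda)$ let $E_c=\{f\in L^2_\Lambda:|\widehat f|=c\}$. We call $\Lambda$ a $B_2$ set if each nonzero integer has at most one representation as a difference of two elements of $\Lambda$. In that case $\norm f_4^4\le2\norm f_2^4$ on $L^2_\Lambda$.

According to \cite[Example~6]{CPT}, $E_c$ satisfies $L^4$-SPR when $\Lambda$ is a $B_2$ set. In $L^2$, a H\"older estimate with exponent $(q-4)/(2q-4)$ is obtained there, provided that $\Lambda$ is also a $\Lambda(q)$ set for some $q>4$. That proviso excludes the densest $B_2$ sets. We remove it, along with the loss in the exponent.

\begin{theorem}\label{thm:pauli}
Let $\Lambda\subset\integers$.
\begin{enumerate}
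\item[(a)] If $\Lambda$ is a $B_2$ set then for all $f,g\in L^2_\Lambda$,
\begin{equation}\label{pauli}
\min_{|z|=1}\norm{f-zg}_4\le C\Norm{|f|-|g|}_1+C\Norm{|\widehat f|-|\widehat g|}_{\ell^\infty},
\end{equation}
where $C$ is an absolute constant. Thus every $E_c$ satisfies $L^p$-SPR for $1\le p\le4$.
\item[(b)] If $\Lambda$ is not a $B_2$ set then there exist linearly independent $f,g\in L^2_\Lambda$ with $|f|=|g|$ and $|\widehat f|=|\widehat g|$.
\item[(c)] If $\Lambda$ is a $B_2$ set and $4<p<\infty$, then the sets $E_c$ satisfy $L^p$-SPR with a constant independent of $c$ if and only if $\Lambda$ is a $\Lambda(p)$ set.
\end{enumerate}
\end{theorem}

Part (a) rests on the following lower bound for $L^1$ norms. Such bounds are ordinarily deduced from upper bounds in $L^q$ with $q>2$, but here none is available.

\begin{proposition}\label{prop:rank}
There is an absolute constant $C$ such that for any $B_2$ set $\Lambda\subset\integers$ and any $f_1,\dots,f_J\in L^2_\Lambda$, each function $Q=\sum_{j=1}^J\pm|f_j|^2$ satisfies
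\[\norm Q_2\le CJ^{11/2}\norm Q_1.\]
\end{proposition}

\begin{corollary}\label{cor:flat}
There exists $c>0$ such that every finite $B_2$ set $\Lambda\subset\integers$ with at least two elements satisfies
$\norm{\sum_{n\in\Lambda}e(nx)}_1\le(1-c)|\Lambda|^{1/2}$.
\end{corollary}

Bourgain \cite{bourgain_ornstein} raised the corresponding question for general finite sets, which we do not address. Sanders \cite{sanders} has used dense $B_2$ sets to produce large sets for which the normalized $L^1$ norm is at least $0.953-o(1)$. Corollary~\ref{cor:flat} rules out the flatness of Singer polynomials that is asserted in \cite{abdalaoui}.

\medskip
Three elementary facts will be used for both theorems. We write $\norm\cdot_{S_1}$ and $\norm\cdot_{S_2}$ for the trace and Hilbert-Schmidt norms. First, for $a,b\in\ell^2$,
\begin{equation}\label{lift}
(\norm a+\norm b)\min_{|z|=1}\norm{a-zb}\le2\norm{aa^*-bb^*}_{S_2}.
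\end{equation}
Indeed, with $w=\norm a^2+\norm b^2$,
\[\norm{aa^*-bb^*}_{S_2}^2=\norm a^4+\norm b^4-2|\langle a,b\rangle|^2\ge\tfrac12w\,(w-2|\langle a,b\rangle|),\]
and the last factor equals $\min_z\norm{a-zb}^2$.

Second, H\"older's inequality gives $\norm Q_1^2\le\norm Q_{2/3}\norm Q_2$. Hence if $Q=|f|^2-|g|^2$ satisfies $\norm Q_2\le B\norm Q_1$, then
\begin{equation}\label{down}
\norm Q_2\le B^2\norm Q_{2/3}\le B^2\Norm{|f|-|g|}_1(\norm f_2+\norm g_2).
\end{equation}

Third, almost disjoint pairs obstruct stability, as in \cite{FOPT}. If $\norm u_p,\norm v_p\ge1$ and $\norm{\min(|u|,|v|)}_p\le\eps$, then $f=u+v$ and $g=u-v$ satisfy
\begin{equation}\label{disjoint}
\Norm{|f|-|g|}_p\le2\eps\quad\text{and}\quad\min_{|z|=1}\norm{f-zg}_p\ge1-3\eps.
\end{equation}
For the second inequality, restrict $(1-z)u+(1+z)v$ to $\{|u|\ge|v|\}$ if $|1-z|\ge1$, and to the complementary set otherwise.

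\medskip
We now take up Theorem~\ref{thm:density}. The construction has two components. The first replaces the orthogonality hypothesis of \cite{CPT} by a condition that permits slow growth.

\begin{proposition}\label{prop:super}
Suppose that $n_{\mu+\nu}\ge n_\mu+n_\nu$ for all $\mu,\nu$, and that for some $p>4$, $\norm f_p\le C\norm f_2$ for all $f\in V$. Then \eqref{strong} holds.
\end{proposition}

\begin{proposition}\label{prop:block}
Let $4<p<\infty$ and $\beta=\frac p2-2$. There exists $C_0<\infty$ such that for each $M\in\naturals$ there are integers $m_1,\dots,m_M$ satisfying $|m_j-m_{j-1}|\le C_0M^\beta$ for $2\le j\le M$, and
\[\Big\|\sum_{j=1}^Ma_j\,e(m_jx+jy)\Big\|_{L^p(\torus^2)}\le C_0\norm a_{\ell^2}\ \ \forall\,a\in\mathbb C^M.\]
\end{proposition}

We deduce the theorem from these, and prove them afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
(a) For $k\ge0$ let $(m_j^{(k)})$ be given by Proposition~\ref{prop:block} with $M=2^k$, and put $m_0^{(k)}=m_1^{(k)}$. For $\nu$ in the block $[2^k,2^{k+1})$ write $j=\nu-2^k+1$, and define
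\[d_\nu=\lceil B2^{k\beta}\rceil+m^{(k)}_j-m^{(k)}_{j-1},\qquad n_\nu=d_1+\dots+d_\nu.\]
Choose $B$ so large that $(B-C_0)2^\beta\ge B+C_0+1$. Then $d_\nu>0$, and $d_{\nu'}\ge d_\nu$ whenever $\nu'$ lies in a later block than $\nu$. If $i\le\mu\le\nu$ then $\nu+i\ge2i$ lies in a later block than $i$. Therefore
\[n_{\nu+\mu}-n_\nu=\sum_{i=1}^\mu d_{\nu+i}\ge\sum_{i=1}^\mu d_i=n_\mu.\]
Moreover $n_\nu\asymp\nu^{1+\beta}$, so that $\alpha(N)\asymp N^{2/(p-2)}$.

Let $F=\sum_\nu a_\nu e(n_\nu x+\nu y)$, and let $F_k$ be the sum over the $k$-th block. On that block, $n_\nu-m_j^{(k)}$ is an affine function of $j$ with integer coefficients. After a measure-preserving shear of $\torus^2$, Proposition~\ref{prop:block} thus gives $\norm{F_k}_p\le C_0\norm{F_k}_2$. By the Littlewood-Paley inequality in $y$ and Minkowski's inequality,
\[\norm F_p\le C\Big(\sum_k\norm{F_k}_p^2\Big)^{1/2}\le C\norm a_{\ell^2}.\]
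Since $i2^{1/2}\sum a_\nu r_\nu=F(x,y)-F(x,-y)$, Proposition~\ref{prop:super} applies. This proves (a). The first assertion of (c) follows from (a) with the exponent $2+2/\gamma$.

(b) Suppose that $V$ satisfies $L^p$-SPR, for the moment with any $p\in[1,\infty)$. Then
\begin{equation}\label{KP}
\norm f_p\le C\norm f_{1/2}\ \ \forall\,f\in V.
\end{equation}
Otherwise some $v_k\in V$ with $\norm{v_k}_p=1$ would tend to zero in measure. By dominated convergence $\norm{\min(|v_1|,|v_k|)}_p\to0$, and \eqref{disjoint} would contradict \eqref{SPR}.

Let $p>4$, $M=\alpha(N)\ge1$, and $f=\sum_{\nu\le M}r_\nu$. Then $\operatorname{Re}f\ge cM$ when $0\le x\le\frac1{8N}$ and $\frac1{8M}\le y\le\frac1{4M}$. By \eqref{KP}, $M(MN)^{-1/p}\le C\norm f_2=CM^{1/2}$, which is (b).

(c) It remains to prove the converse assertion. Let $\Gamma=\{(n_\nu,\nu)\}$, and let $F$ be a trigonometric polynomial with frequencies in $\Gamma$. Then $F$ is the projection of $f=F(x,y)-F(x,-y)\in V$ onto positive frequencies in $y$. Kolmogorov's inequality for this projection and \eqref{KP} give
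\[\norm F_{3/4}\le C\norm f_1\le C\norm f_{1/2}\le C\norm F_{1/2}.\]
So $\Gamma$ is a $\Lambda(3/4)$ set. Hare \cite{hare} has proved that a $\Lambda(q)$ set, for any $q>0$, cannot contain parallelepipeds of arbitrarily large dimension. That is, for some $k$, $\Gamma$ contains no set $w_0+\{0,w_1\}+\dots+\{0,w_k\}$ with $2^k$ distinct elements.

We apply a monotone variant of the usual cube lemma. Let $S\subset\Gamma\cap[1,N]^2$ have cardinality $N/\Delta\ge2$. Group its points, in increasing order, into at least $|S|/3$ disjoint pairs of neighbors. The differences of these pairs have positive coordinates, and their $\ell^1$ norms have sum at most $2N$. So at least half of them have norm at most $12\Delta$, and at least $|S|/(864\Delta^2)$ pairs have one common difference $w$. Let $S'$ be the set of lower endpoints of those pairs. Then $S'$ and $S'+w$ are disjoint subsets of $S$, and $\Delta'=N/|S'|$ satisfies $30\Delta'\le(30\Delta)^3$.

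Begin with $S=\Gamma\cap[1,N]^2$, so that $\Delta=N/\alpha(N)$. If $(30\Delta)^{3^k}\le N/2$ then this step can be performed $k$ times, producing a forbidden parallelepiped. Therefore $\alpha(N)\le CN^{1-3^{-k}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
It suffices to treat finite sums $f=\sum a_\nu r_\nu$ and $g=\sum b_\nu r_\nu$. With $A=aa^*-bb^*$, the function $Q=|f|^2-|g|^2$ equals
\[\sum_{\nu,\mu}A_{\nu\mu}\,e((n_\nu-n_\mu)x)\big[\cos2\pi(\nu-\mu)y-\cos2\pi(\nu+\mu)y\big].\]
We claim that the frequencies $(n_\nu-n_\mu,\pm(\nu+\mu))$ arise from no pair $(\nu',\mu')$ other than $(\nu,\mu)$. Among pairs with $\nu'+\mu'=\nu+\mu$, the quantity $n_{\nu'}-n_{\mu'}$ is a strictly increasing function of $\nu'$. For pairs with $|\nu'-\mu'|=\nu+\mu$, the hypothesis gives $|n_{\nu'}-n_{\mu'}|\ge n_{\nu+\mu}>|n_\nu-n_\mu|$. This proves the claim. Thus $\widehat Q=-\frac12A_{\nu\mu}$ at these two frequencies, and
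\[\norm A_{S_2}^2\le2\norm Q_2^2.\]

Since $A$ is Hermitian of rank at most two, $Q=\lambda_1|u_1|^2+\lambda_2|u_2|^2$ with unit vectors $u_i\in V$ and with $\lambda_1^2+\lambda_2^2=\norm A_{S_2}^2$. Hence $\norm Q_{p/2}\le C\norm A_{S_2}\le C\norm Q_2$. Because $p/2>2$, H\"older's inequality yields $\norm Q_2\le C\norm Q_1$. Now \eqref{lift} and \eqref{down} give $\min_z\norm{f-zg}_2\le C\norm{|f|-|g|}_1$, and $\norm{f-zg}_p\le C\norm{f-zg}_2$.
\end{proof}

\medskip
The proof of Proposition~\ref{prop:block} requires a curve that satisfies a Fourier extension inequality for $L^2$ densities, with an exponent close to $4$. For $C^2$ curves, Knapp's example forbids all exponents below $6$. Fractal measures for which the Stein-Tomas range is exceeded have been constructed by Chen and Seeger \cite{CS} and by {\L}aba and Wang \cite{LW}. Here we need the graph of a Lipschitz function.

\begin{lemma}\label{lemma:curve}
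For each $s>4$ there exist a real-valued $\psi\in C^1([0,1])$ and $C<\infty$ such that
\[\Big\|\int_0^1g(t)\,e(x\psi(t)+yt)\,dt\Big\|_{L^s(\reals^2)}\le C\norm g_{L^2([0,1])}\ \ \forall\,g\in L^2([0,1]).\]
\end{lemma}

We also use the following theorem of Talagrand \cite[Theorem~1.2]{talagrand}, which grew out of Bourgain's solution of the $\Lambda(p)$ problem \cite{bourgain_lambda}. Let $X$ be a real Banach space that is $2$-smooth, in the sense that
$\norm{u+v}^2+\norm{u-v}^2\le2\norm u^2+S\norm v^2$ for all $u,v\in X$.
Let $x_1,\dots,x_n$ lie in its unit ball, and for $I\subset\{1,\dots,n\}$ define
\[W(I)=\sup_{\norm{x^*}\le1}\sum_{i\in I}x^*(x_i)^2=\sup_{\sum a_i^2\le1}\Big\|\sum_{i\in I}a_ix_i\Big\|^2.\]
Let $\eps>0$, and let $I$ contain each index independently with probability $\delta$. Then
\begin{equation}\label{tal}
\delta\,W(\{1,\dots,n\})\le n^{-\eps}\quad\Longrightarrow\quad\E\,W(I)\le C(S,\eps).
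\end{equation}

Random selection has been combined with restriction inequalities for smooth manifolds by Demeter, Jung, and Ryou \cite{DJR}. The separate treatment of large values below follows \cite{talagrand} and \cite{bourgain_lattice}.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
We may assume that $M$ is large. Fix exponents $4<s<p<q<\infty$, and let $\psi$ be given by Lemma~\ref{lemma:curve}. Set $D=\lceil M^\beta\rceil$ and
\[\Omega=\big\{(\lfloor MD\psi(j/M)\rfloor+l,\ j):\ 1\le j\le M,\ 0\le l<D\big\}\subset\integers^2.\]
This set has $n=MD$ elements, arranged in $M$ rows. Choose one point $(m_j,j)$ from each row, uniformly and independently, and call the resulting set $\Gamma$. Since $\psi$ is Lipschitz, $|m_j-m_{j-1}|\le CD$ for every choice.

Let $\kappa=M^{1/2}(M^2D)^{-1/s}$, and note that $\kappa^s\le M^{(s-p)/2}$. We first show that
\begin{equation}\label{thick}
\norm F_s\le C_1D^{1/2}\kappa\norm F_2\quad\text{whenever $\widehat F$ is supported in }\Omega.
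\end{equation}
Let $\widehat\varphi$ be the indicator function of $[-\frac12,0]^2$, so that $|\varphi|\ge c>0$ on $[0,1]^2$. The Fourier transform $H$ of $\varphi F$ on $\reals^2$ satisfies $\norm H_2\le\norm F_2$, and is supported where $0\le v\le M$ and $|u-MD\psi(v/M)|\le CD$. Thus
\[\varphi F=\int_{|w|\le CD}e(wx)\int_0^M H\big(MD\psi(\tfrac vM)+w,v\big)\,e\big(MDx\psi(\tfrac vM)+yv\big)\,dv\,dw.\]
By Lemma~\ref{lemma:curve} and scaling, the inner integral has $L^s(\reals^2)$ norm at most $C\kappa$ times the $L^2(dv)$ norm of its amplitude. Minkowski's inequality and Cauchy-Schwarz in $w$ give \eqref{thick}.

Let $\eps>0$ be small, and put $L=C_1\kappa n^{\eps/2}$. Let $X$ be $L^s(\torus^2)$, regarded as a real space, with the norm
\[\norm F_X^2=\inf_{F=F_1+F_2}\big(\norm{F_1}_q^2+L^{-2}\norm{F_2}_s^2\big).\]
It is a quotient of the $\ell^2$ sum of $L^q$ and $L^s$, so it is $2$-smooth with a constant that depends only on $q,s$. The characters $x_\omega$, for $\omega\in\Omega$, lie in its unit ball, and $W(\Omega)\le Dn^{-\eps}$ by \eqref{thick}. So \eqref{tal} applies with $\delta=1/D$, giving $\E\,W(I)\le C$.

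To pass from $I$ to $\Gamma$, let $\eta_j$ be the indicator of the event that $I$ meets the $j$-th row. Generate $(m_j,j)$ by choosing uniformly from the points of $I$ in that row if $\eta_j=1$, and from the entire row if not. By symmetry, $\Gamma$ has the required distribution and is independent of $(\eta_j)$. Since $\E\eta_j\ge\frac12$, Jensen's inequality gives
\[\tfrac12\E\,W(\Gamma)\le\E\sup_{\norm{x^*}\le1}\sum_j\eta_j\,x^*(x_{(m_j,j)})^2\le\E\,W(I)\le C.\]

Next let $K=\sum_je(m_jx+jy)$, whose expectation is $D^{-1}\sum_{\omega\in\Omega}x_\omega$. Both have gradients of size $M^{O(1)}$. Hoeffding's inequality, applied on a grid of $M^{O(1)}$ points, shows that
\begin{equation}\label{kernel}
\norm{K-\E K}_\infty\le C(M\log M)^{1/2}
\end{equation}
with probability at least $\frac34$. We may therefore fix $\Gamma$ satisfying both \eqref{kernel} and $W(\Gamma)\le C$.

Let $F$ have frequencies in $\Gamma$, with $\norm F_2=1$, and let $U_\lambda=\{|F|>\lambda\}$. Separating the real and imaginary parts of the coefficients gives $\norm F_X\le C$. Hence
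\begin{equation}\label{small}
|U_\lambda|\le C\lambda^{-q}+Cn^{\eps s/2}\kappa^s\lambda^{-s}\quad\text{for all }\lambda>0.
\end{equation}
For large $\lambda$ the factor $n^{\eps s/2}$ can be removed. Let $g$ equal $F/|F|$ on $U_\lambda$, and vanish elsewhere. By Cauchy-Schwarz, the dual form of \eqref{thick}, and \eqref{kernel},
\[\lambda^2|U_\lambda|^2\le\sum_{\omega\in\Gamma}|\widehat g(\omega)|^2=\langle K*g,g\rangle\le C\kappa^2|U_\lambda|^{2-2/s}+C(M\log M)^{1/2}|U_\lambda|^2.\]
If $\lambda\ge M^{1/3}$ then the last term can be absorbed, leaving $|U_\lambda|\le C\kappa^s\lambda^{-s}$. Finally, $U_\lambda$ is empty for $\lambda>M^{1/2}$. Integrating against $p\lambda^{p-1}\,d\lambda$, and using \eqref{small} for $1\le\lambda\le M^{1/3}$, we obtain
\[\norm F_p^p\le C+Cn^{\eps s/2}\kappa^sM^{(p-s)/3}+C\kappa^sM^{(p-s)/2}\le C+Cn^{\eps s/2}M^{-(p-s)/6}.\]
Since $n\le2M^{1+\beta}$, this is bounded if $\eps$ is sufficiently small in terms of $p,s$.
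\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:curve}]
Let $\theta\in(1,2)$, to be chosen close to $1$. With independent standard real Gaussian variables $\xi_m,\xi_m'$, define
\[\psi(t)=\sum_{m\ge0}(1+m)^{-\theta-1/2}(\xi_m\cos\pi mt+\xi'_m\sin\pi mt).\]
The differentiated series has coefficients $O(m^{-1/2-(\theta-1)})$, so it converges uniformly almost surely \cite{kahane}. Thus $\psi\in C^1$. Let $\sigma$ be the image of Lebesgue measure on $[0,1]$ under $t\mapsto(\psi(t),t)$, and let $\eta=2(1-\theta^{-1})$. We will show that almost surely there exists $C<\infty$ such that
\begin{equation}\label{twobounds}
|\widehat\sigma(\zeta)|\le C|\zeta|^{-1/26}\quad\text{and}\quad(\sigma*\sigma)(B(\zeta,\rho))\le C\rho^{2-\eta}
\end{equation}
for all $\zeta\in\reals^2$ and $\rho>0$.

Both bounds come from a form of local nondeterminism \cite{berman}. Fix a real $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$. For $t\in[0,1]$ and $0<d\le1$, let $\chi$ be the $2$-periodic extension of $\chi_0((\cdot-t)/d)$. It equals $1$ at $t$, and vanishes at all points of $[0,1]$ at distance $\ge d$ from $t$. Its Fourier coefficients are $O(d(1+dm)^{-10})$. So $\chi$ is given by the series for $\psi$ with $(\xi_m,\xi'_m)$ replaced by a vector $h$ satisfying $\norm h_{\ell^2}\le Cd^{-\theta}$. Splitting off the component of the Gaussian sequence in the direction of $h$ gives
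\begin{equation}\label{ND}
\psi=\psi_0+b\,\xi\,\chi\quad\text{with }b=\norm h^{-1}_{\ell^2}\ge cd^\theta,
\end{equation}
where $\xi$ is a standard Gaussian variable independent of $\psi_0$.

For $\mathbf t\in[0,1]^{2k}$ let $d(\mathbf t)=\max_j\min_{i\ne j}|t_i-t_j|$. The set where $d(\mathbf t)\le\rho$ has measure at most $C_k\rho^k$, since a graph on $2k$ vertices with no isolated vertex contains a forest with $k$ edges. Expand $|\widehat\sigma|^{2k}$ as a multiple integral, and apply \eqref{ND} at a point $t_j$ that attains the maximum. This gives
\[\E|\widehat\sigma(x,y)|^{2k}\le\int_{[0,1]^{2k}}\exp\big(-cx^2d(\mathbf t)^{2\theta}\big)\,d\mathbf t\le C_k(1+|x|)^{-k/\theta}.\]
Taking $k=12$ shows that $|\zeta|\,|\widehat\sigma(\zeta)|^{24}$ is almost surely integrable over the region where $\zeta=(x,y)$ satisfies $|y|\le(1+|x|)^2$. Outside that region, an integration by parts gives $|\widehat\sigma(\zeta)|\le C(1+|x|)/|y|\le C|\zeta|^{-1/2}$. So it is integrable over $\reals^2$. Since $\widehat\sigma$ is Lipschitz, $|\widehat\sigma|\ge\frac12|\widehat\sigma(\zeta)|$ on a disk of radius $c|\widehat\sigma(\zeta)|$ about $\zeta$. The first bound in \eqref{twobounds} follows.

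For $u\in[0,1]$ and $w\in\reals$, let $Y(u,w,\rho)$ be the measure of the set of $t>0$ with $u\pm t\in[0,1]$ and
\[|\psi(u+t)+\psi(u-t)-w|\le\rho.\]
Consider distinct $t_1,\dots,t_k>0$ with $u\pm t_j\in[0,1]$, and let $d_j$ be the distance from $t_j$ to $\{0,t_1,\dots,t_{j-1}\}$. Apply \eqref{ND} at $u+t_k$ with $d=d_k$. Then $\chi$ vanishes at $u-t_k$, and at $u\pm t_j$ for $j<k$. So $\psi_0$ determines whether $t_1,\dots,t_{k-1}$ belong to the set, while $t_k$ belongs to it with conditional probability at most $\min(1,C\rho d_k^{-\theta})$. The integral of this bound with respect to $t_k$ is at most $C_k\rho^{1/\theta}$. By induction, $\E\,Y^k\le C_k\rho^{k/\theta}$ for every $k$.

Consequently $Y(u,w,\rho)>\rho^{1-\eta}$ with probability at most $C_k\rho^{k\eta/2}$. For dyadic $\rho<1$ there are $O(\rho^{-5})$ pairs $u,w\in\rho^2\integers$ with $u\in[0,1]$ and $|w|\le\rho^{-1}$. Choose $k>10/\eta$. By the Borel-Cantelli lemma, almost surely $Y(u,w,\rho)\le\rho^{1-\eta}$ for all these pairs, once $\rho$ is sufficiently small. Since $\psi$ is bounded and Lipschitz, it follows that $Y(u,w,\rho/2)\le\rho^{1-\eta}+\rho^2$ for all $u,w$ and all sufficiently small dyadic $\rho$. The second bound in \eqref{twobounds} now results from
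\[(\sigma*\sigma)\big(B((w,v),\rho)\big)\le4\int_{\{u\in[0,1]:\,|2u-v|\le\rho\}}Y(u,w,\rho)\,du.\]

Fix $\psi$ satisfying \eqref{twobounds}. We finish by the method of Tomas \cite{tomas}. It suffices to show that the operator with Fourier multiplier $\sigma$ maps $L^{s'}$ to $L^s$. Let $1=\sum_R\phi_R$, with $R=1,2,4,\dots$, be a standard smooth dyadic partition of unity on $\reals^2$, and let $T_R$ have multiplier $\sigma*\widehat{\phi_R}$. By the first bound in \eqref{twobounds}, $\norm{T_R}_{L^1\to L^\infty}\le CR^{-1/26}$. By the second, $w_R=|\sigma*\widehat{\phi_R}|$ satisfies $\norm{w_R*w_R}_\infty\le CR^\eta$. Plancherel's theorem and Cauchy-Schwarz then give
\[\norm{\widehat{gw_R}}_4^4=\norm{(gw_R)*(gw_R)}_2^2\le CR^\eta\Big(\int|g|^2w_R\Big)^2.\]
By duality $\int|\widehat f|^2w_R\le CR^{\eta/2}\norm f_{4/3}^2$, whence $\norm{T_R}_{L^{4/3}\to L^4}\le CR^{\eta/2}$. By interpolation,
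\[\norm{T_R}_{L^{s'}\to L^s}\le CR^{2\eta/s-(1-4/s)/26}.\]
These bounds are summable if $\theta$ is sufficiently close to $1$.
\end{proof}

\medskip
This completes the proof of Theorem~\ref{thm:density}, and we turn to the second example. We begin with the consequences of Proposition~\ref{prop:rank}.

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Let $f=|\Lambda|^{-1/2}\sum_{n\in\Lambda}e(nx)$. Since characters have modulus $1$, Proposition~\ref{prop:rank} applies to $Q=|f|^2-1$ with $J=2$. Now $\norm Q_2^2=1-|\Lambda|^{-1}\ge\frac12$, while $\norm Q_1^2\le4\norm{|f|-1}_2^2=8(1-\norm f_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
(a) Let $a=\widehat f$, $b=\widehat g$, and $Q=|f|^2-|g|^2$. The off-diagonal entries of $aa^*-bb^*$ are Fourier coefficients of $Q$ at distinct frequencies. The diagonal entries are $|a_n|^2-|b_n|^2$. Thus
\[\norm{aa^*-bb^*}_{S_2}\le\norm Q_2+\Norm{|a|-|b|}_{\ell^\infty}(\norm a+\norm b).\]
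Combine this with Proposition~\ref{prop:rank}, \eqref{down}, \eqref{lift}, and the $L^4$ bound for $L^2_\Lambda$.

(b) There are $n_i\in\Lambda$ with $n_1+n_2=n_3+n_4$ and $\{n_1,n_2\}\cap\{n_3,n_4\}=\emptyset$. Let $u=e(n_1x)+e(n_2x)$ and $v=e(n_3x)+e(n_4x)$. Then $u\overline v$ is real, so $f=u+iv$ and $g=u-iv$ have the required properties.

(c) Sufficiency follows from (a). If $\Lambda$ is not a $\Lambda(p)$ set, there are trigonometric polynomials $u\in L^2_\Lambda$ with $\norm u_p=1$ and with $\norm u_{p/2}$ arbitrarily small. For $j=1,2$,
\[\int_\torus\Norm{\min(|u|,|u(\cdot+jt)|)}_p^p\,dt\le\norm u_{p/2}^p.\]
So $t$ can be chosen to make $u$, $u(\cdot+t)$, and $u(\cdot-t)$ pairwise almost disjoint in $L^p$. Then $v=iu(\cdot+t)+iu(\cdot-t)$ has norm close to $2^{1/p}$, and \eqref{disjoint} applies with arbitrarily small $\eps$. The functions $u\pm v$ have Fourier coefficients $(1\pm2i\cos2\pi nt)\widehat u(n)$, so they belong to a common set $E_c$.
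\end{proof}

Since Fourier series in $L^2_\Lambda$ converge in $L^4$, it suffices to prove Proposition~\ref{prop:rank} for finite $B_2$ sets $\Lambda$. For $h\in L^2(\torus)$ let $T(h)$ be the matrix $(\widehat h(n-m))_{n,m\in\Lambda}$. Identifying elements of $L^2_\Lambda$ with their coefficient vectors, we have $\langle T(h)u,v\rangle=\int hu\overline v$. As in Zygmund's work on lacunary series \cite[Chapter~V]{zygmund}, the $B_2$ property implies that
\begin{equation}\label{HS}
\norm{T(h)-\widehat h(0)I}_{S_2}\le\norm h_2,
\end{equation}
with equality if $\widehat h$ is supported in $(\Lambda-\Lambda)\setminus\{0\}$. The next lemma exploits the exact constant in \eqref{HS} to show that if such a function $h$ has small $L^1$ norm, then $T(h)$ is almost normal. Write $|Z|=(Z^*Z)^{1/2}$.

\begin{lemma}\label{lemma:normal}
Let $\Lambda$ be a finite $B_2$ set, let $\widehat h$ be supported in $(\Lambda-\Lambda)\setminus\{0\}$, and let $Z=T(h)$. Then
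\[\Norm{|Z|-|Z^*|}_{S_2}^2\le8\norm h_1\norm Z_{S_1}.\]
\end{lemma}

If $\norm Q_1$ were small, the lemma would force the matrices of all translates of $Q$ nearly to commute. We show that this is incompatible with the connectedness of $\torus$, and then prove the lemma.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We may assume that $Q$ is nonconstant, and that $Q_0=Q-\int Q$ satisfies $\norm{Q_0}_2=1$. Since $\norm Q_2\le\norm Q_1+1$ and $\norm{Q_0}_1\le2\norm Q_1$, it suffices to show that $\eps=\norm{Q_0}_1$ is at least $cJ^{-11/2}$. The matrix $K=T(Q_0)$ is Hermitian, and $\norm K_{S_2}=1$.

We first bound its trace norm. We have $K=A-\Delta$, where $A=\sum_j\pm\widehat f_j\,(\widehat f_j)^*$ has rank at most $J$ and $\Delta$ is its diagonal part. Let $\Delta'$ retain the $J$ entries of $\Delta$ of largest modulus. It is a best Hilbert-Schmidt approximation to $\Delta$ of rank at most $J$, so $\norm{\Delta-\Delta'}_{S_2}\le\norm{\Delta-A}_{S_2}=1$. Thus $A-\Delta'$ has rank at most $2J$, Hilbert-Schmidt norm at most $2^{1/2}$, and hence trace norm at most $2J^{1/2}$. Its off-diagonal part is $K$, and passing to the diagonal part does not increase the trace norm. Therefore
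\[\norm K_{S_1}\le4J^{1/2}.\]
Since $\norm K_{S_2}=1$, the operator norm $\lambda$ of $K$ satisfies $\lambda\ge\frac14J^{-1/2}$. Changing the sign of $Q$ if necessary, we may suppose that $\lambda$ is an eigenvalue. We may also suppose that $\eps\le\lambda^2/12$, since otherwise the conclusion holds.

Fewer than $4\lambda^{-2}$ eigenvalues exceed $\lambda/2$. So $(\lambda/2,\lambda)$ contains an open interval of length $\delta=\lambda^3/8$ that is free of eigenvalues. Let $P$ be the spectral projection for the eigenvalues above this interval, and let $k\ge1$ be its rank. Computing in an eigenbasis of $K$ shows that for any matrix $Y$,
\begin{equation}\label{gap}
\norm{[K,Y]}_{S_2}\ge\delta\norm{[P,Y]}_{S_2}.
\end{equation}
By the $L^4$ bound for $L^2_\Lambda$ and H\"older's inequality, each column of $K$ has $\ell^2$ norm at most $2^{1/4}\norm{Q_0}_{4/3}\le2^{1/4}\eps^{1/2}$. Since $P\le4\lambda^{-2}K^2$, the diagonal entries of $P$ satisfy $P_{nn}\le2^{5/2}\lambda^{-2}\eps\le\frac12$.

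Let $K_t$ and $P_t$ be the conjugates of $K$ and $P$ by the diagonal unitary matrix with entries $e(nt)$. Then $K_t=T(Q_0(\cdot+t))$, and \eqref{gap} holds for the pair $K_t,P_t$. The continuous real function
\[\tr(PP_t)=\sum_{n,m}|P_{nm}|^2e((n-m)t)\]
equals $k$ at $t=0$, and has mean value $\sum_nP_{nn}^2\le k/2\le k-\frac12$. So there exists $t$ with $\tr(PP_t)=k-\frac12$. For this $t$, the eigenvalues $\tau_i$ of $P(I-P_t)P$ on the range of $P$ are nonnegative and have sum $\frac12$. Hence
\[\norm{[P,P_t]}_{S_2}^2=2\tr(PP_t)-2\tr(PP_tPP_t)=2\sum_i\tau_i(1-\tau_i)\ge\tfrac12.\]
Two applications of \eqref{gap} give $\norm{[K,K_t]}_{S_2}\ge2^{-1/2}\delta^2$.

Now let $h=Q_0+iQ_0(\cdot+t)$, so that $Z=T(h)=K+iK_t$ has operator norm at most $2\lambda$. Then
\[2i[K,K_t]=Z^*Z-ZZ^*=|Z|\,(|Z|-|Z^*|)+(|Z|-|Z^*|)\,|Z^*|.\]
Together with Lemma~\ref{lemma:normal}, this yields
\[2^{-15}\lambda^{10}=\frac{\delta^4}{8\lambda^2}\le\Norm{|Z|-|Z^*|}_{S_2}^2\le8\cdot2\eps\cdot8J^{1/2}.\]
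Therefore $\eps\ge cJ^{-11/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:normal}]
Choose orthonormal bases $\{u_i\}$ and $\{v_i\}$ of $L^2_\Lambda$ with $Zu_i=s_iv_i$ and $s_i\ge0$. Then $|Z|=\sum s_iu_iu_i^*$ and $|Z^*|=\sum s_iv_iv_i^*$. Moreover,
\[s_i=\int hu_i\overline{v_i}\le\tfrac12\int|h|\,(|u_i|^2+|v_i|^2).\]
Multiply by $s_i$ and sum. With $R=\frac12(|Z|+|Z^*|)$, the result is $\norm Z_{S_2}^2\le\tr(T(|h|)R)$. Apply \eqref{HS} to $|h|$, and recall that $\norm h_2=\norm Z_{S_2}$. Since $\tr R=\norm Z_{S_1}$,
\begin{align*}
\norm Z_{S_2}^2&\le\norm h_1\norm Z_{S_1}+\norm Z_{S_2}\norm R_{S_2}\\
&\le\norm h_1\norm Z_{S_1}+\tfrac12\norm Z_{S_2}^2+\tfrac12\norm R_{S_2}^2.
\end{align*}
By the parallelogram law, $\norm R_{S_2}^2=\norm Z_{S_2}^2-\frac14\Norm{|Z|-|Z^*|}_{S_2}^2$. Substituting this gives the lemma.
\end{proof}

\medskip\noindent{\bf Remark.}\
The orthogonality relations of a $B_2$ set do not by themselves imply Theorem~\ref{thm:pauli}(a), since its analogue for finite groups is false. For an odd prime $\ell$, the parabola $\{(n,n^2)\}$ is a $B_2$ set in $(\integers/\ell\integers)^2$. The functions
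\[f(x,y)=\ell^{-1/2}\sum_{n=1}^{\ell}e\big((nx+n^2y)/\ell\big),\qquad g(x,y)=f(x+1,y)\]
are orthonormal with respect to normalized counting measure, and $|\widehat f|=|\widehat g|$. By the evaluation of Gauss sums, $|f|$ and $|g|$ differ at only two points, and $\norm{|f|-|g|}_p^p=2\ell^{p/2-2}$. This tends to zero for every $p<4$. The phenomenon is familiar from the theory of mutually unbiased bases; compare \cite{AE}.

\end{document}
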